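# Random Projections and the Spectra of Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many random linear measurements are needed to preserve the *Laplace–Beltrami spectrum* of a closed $K$-dimensional submanifold of $\mathbb R^N$. Existing embedding theorems give an answer that grows without bound with the condition number of the manifold. We show that the condition number is irrelevant. With high probability, $M=O(K^2\epsilon^{-2}\log(R/\epsilon))$ random projections preserve *all* eigenvalues simultaneously to within a factor $1\pm\epsilon$, where $R$ is a scale-invariant constant of the intrinsic metric. Even $2K+1$ projections preserve all eigenvalues to within a factor that does not depend on how the manifold sits in $\mathbb R^N$. We also prove a resolvent inequality that holds for every closed submanifold with an absolute constant.

For isometric copies of the round sphere we give matching lower bounds. The worst-case distortion is $\exp(\Theta(K^2/M))$, up to constant factors, when $2K<M\le K^2$. It is $1+\Theta(K\sqrt{\log M/M})$ when $K\ge3$ and $M$ is large. These guarantees cannot come from preserving distances: for each $M>2K$, some copy of the unit sphere has a random projection of arbitrarily small geodesic diameter.

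**Keywords.** Manifolds, random projections, Laplace–Beltrami operator, Johnson–Lindenstrauss lemma, diffusion maps.

**AMS Subject Classification.** 53A07, 58J50, 60D05, 68T05, 94A12.

## 1 Introduction

### 1.1 Distances and spectra

Baraniuk and Wakin [3] proved that a random projection $\Phi:\mathbb R^N\to\mathbb R^M$ nearly preserves all Euclidean and geodesic distances on a $K$-dimensional submanifold $\mathcal M$. Their bound on $M$ is linear in $K$ and logarithmic in $N$, the volume $V$, and the condition number $1/\tau$ (the reciprocal of the reach). They list further properties that survive the projection, such as topology and volume. They also note that Whitney's theorem gives an embedding with $M=2K+1$, but says nothing about its stability.

One property missing from their list is the spectrum of the Laplace–Beltrami operator, on which Laplacian eigenmaps [6] and diffusion maps [9] are built. *Does the spectrum survive a random projection, and must the manifold be well conditioned for it to do so?*

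### 1.2 Earlier work

#### 1.2.1 Stable embeddings

The bound of [3] was improved by Clarkson [8], Eftekhari and Wakin [14], and Dirksen [12]. Such results have spectral consequences, because distorting lengths by $1\pm\delta$ distorts eigenvalues by at most $e^{O(K\delta)}$ [13]. Taking $\delta$ of order $\epsilon/K$ in [14, Theorem 2] gives a sufficient number of measurements of order

$$\epsilon^{-2}K^2\big(K\log(K/\epsilon)+\log(V/\tau^K)\big).\tag{1}$$

The quantity $V/\tau^K$ can be replaced by the complexity of the set of tangent spaces [12]. Both are extrinsic, and both are unbounded over the isometric embeddings of a single Riemannian manifold.

Krishnan, Taylor and Adler [20] show that for a fixed embedding the projected metric, and hence any continuous functional of it, converges as $M\to\infty$. For finite data sets, Hunter and Strohmer [17] deduce the stability of spectral clustering from the preservation of pairwise distances.

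#### 1.2.2 Spectral stability

Metrics that are close in $L^p$ can have very different distance functions [1]. Spectra are more robust. Barbatis [4] and Barbatis and Lamberti [5] bound differences of resolvents in Schatten norms by $L^p$ norms of the change in coefficients, and our proof adopts this point of view. Their constants depend on bounds for the operators being compared, and they estimate absolute errors in the resolvent or its powers. We need constants free of such dependence, and relative errors that are uniform over the whole spectrum.

### 1.3 Contributions: Spectral dimensionality reduction without a condition number

Our main result (Theorem 3.1) removes every extrinsic quantity from (1) and lowers the power of $K$ from three to two. Theorem 3.2 controls the resolvent, and hence eigenfunctions, with no regularity parameter at all. Theorem 3.3 gives a stability guarantee at Whitney's dimension. Theorem 3.4 shows that the factors $K^2$ and $\log(1/\epsilon)$ are necessary, and that geodesic distances can collapse while the spectrum is preserved.

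A poorly conditioned manifold can have so many different tangent spaces that some are badly distorted by $\Phi$. We therefore take no union bound over tangent spaces. Instead we bound the spectral error by *integrals* of the local distortion against measures that do not depend on $\Phi$. Only the distribution of $\Phi$ on a single tangent space then matters.

Section 2 fixes notation, Section 3 states and proves the results, and Section 4 discusses manifold learning. Three lemmata are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal M\subset\mathbb R^N$ is a smooth, compact, connected submanifold without boundary, of dimension $K\ge2$. Its metric is $g$, and $\mu$ is its volume measure normalized to have mass one. The Laplacian $\Delta$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and eigenfunctions $f_j$ that are orthonormal in $L^2(\mu)$. The vector fields $e_j=\lambda_j^{-1/2}\nabla f_j$, $j\ge1$, are also orthonormal. We set $e_0=0$.

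A *random projection* $\Phi$ is either an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries, or $\sqrt{N/M}$ times a uniformly random matrix with $M\le N$ orthonormal rows. All theorems hold for both models. We always assume $M\ge2K+1$. The kernel of $\Phi$ then almost surely avoids all secant and tangent directions, so $\Phi\mathcal M$ is a smooth submanifold of $\mathbb R^M$. We write $\lambda_k^\Phi$ for its eigenvalues and define the *spectral distortion*

$$\Gamma=\sup_{k\ge1}\max\{\lambda_k^\Phi/\lambda_k,\ \lambda_k/\lambda_k^\Phi\}.$$

The Schatten norm $\|T\|_{S_p}$ is the $\ell_p$ norm of the singular values of $T$. For a random variable, $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_K,c_K$ may depend on $K$.

### 2.2 Local distortion

Let $W(x)=\Phi_x^*\Phi_x$, where $\Phi_x$ is the restriction of $\Phi$ to the tangent space at $x$. In an orthonormal frame, the law of $W(x)$ does not depend on $x$ or on $\mathcal M$. Put

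$$J=\kappa\sqrt{\det W},\qquad A=JW^{-1},$$

where the constant $\kappa$ is chosen so that $\mathbb E\log J=0$. The $\lambda_k^\Phi$ are the min–max values of the Rayleigh quotient

$$\mathcal R_\Phi(u)=\frac{\int\langle A\nabla u,\nabla u\rangle\,d\mu}{\int Ju^2\,d\mu},\tag{2}$$

in which $\kappa$ cancels. We measure local distortion by

$$m=\max\{J,\ J^{-1},\ \|A\|,\ \|A^{-1}\|\},\qquad h=m-1.$$

**Lemma 2.1** *At every point of $\mathcal M$:*

1. *$\|m\|_{(q)}\le Ce^{3Kq/M}$ for all integers $1\le q\le K+1$.*
2. *$\|h\|_{(r)}\le C\sqrt{Kr/M}$ if $r\ge1$ and $M\ge CKr$.*
3. *The variable $\tilde h=\max\{\|W\|,\|W^{-1}\|\}-1$ satisfies $\|\tilde h\|_{(r)}\le C\sqrt{(K+r)/M}$ if $r\ge1$ and $M\ge C(K+r)$.*

*Proof:* See Appendix A.

Let $\Delta_\Phi$ be the Laplacian of $\Phi\mathcal M$, pulled back to $\mathcal M$. Multiplication by $J^{1/2}$ is a unitary map from $L^2(J\mu)$ to $L^2(\mu)$. For $s>0$ we may therefore compare the following resolvents on $L^2(\mu)$:

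$$G_s=(1+\Delta/s)^{-1},\qquad G_s^\Phi=J^{1/2}(1+\Delta_\Phi/s)^{-1}J^{-1/2}.$$

### 2.3 Weyl regularity

To control infinitely many eigenvalues at once, we record how quickly Weyl's law takes effect.

**Definition 2.1** *The manifold $\mathcal M$ has* Weyl regularity *$R\ge2$ if there is an $\omega>0$ such that, for all $k\ge0$ and $x\in\mathcal M$,*

$$\big|\omega^{-1}\sqrt{\lambda_k}-k^{1/K}\big|\le R,\qquad \sum_{j\le k}\big(f_j(x)^2+|e_j(x)|^2\big)\le R^K(k+1).\tag{3}$$

This notion is intrinsic and scale-invariant, and every $\mathcal M$ has some finite $R$. The first condition follows from Weyl's law with remainder, $\#\{j:\lambda_j\le\lambda\}=\omega^{-K}\lambda^{K/2}+O(\lambda^{(K-1)/2})$ [16]. The second follows from the small-time bound $O(t^{-K/2})$ for the heat kernels on functions and 1-forms.

*The unit sphere $S^K$ has Weyl regularity $3$ in every dimension.* Indeed, the space $\mathcal P_l$ of polynomials of degree at most $l$ on $S^K$ has dimension $D_l=\binom{K+l}{K}+\binom{K+l-1}{K}$, and $\lambda_k=l(l+K-1)$ for $D_{l-1}\le k<D_l$. With $\omega=(K!/2)^{1/K}\ge K/e$ we have $l\le\omega D_l^{1/K}\le l+K$, so $|\sqrt{\lambda_k}-\omega k^{1/K}|\le K\le 3\omega$. By symmetry, the sum in (3) is at most $2D_l\le2(K+2)D_{l-1}\le3^K(k+1)$.

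**Lemma 2.2** *Suppose $\mathcal M$ has Weyl regularity $R$, and let $k\ge1$.*

1. *If $w_0\ge w_1\ge\cdots\ge0$, then $\sum_jw_j(f_j^2+|e_j|^2)\le R^K\sum_jw_j$ pointwise.*
2. *If $0<s\le\lambda_k$ and $q\ge K+1$, then $\sum_{j\ge0}\min\{1,s/\lambda_j\}^{q/2}\le(8R)^Kk$.*
3. *If $0<\eta\le1/(2R)$ and $i$ is an integer with $0\le i\le\eta^Kk$, then $|\sqrt{\lambda_{k\pm i}/\lambda_k}-1|\le5R\eta$.*

*Proof:* See Appendix B.

## 3 Main Results

### 3.1 Theory

Fix $0<\epsilon<1$ and $0<\rho<1$.

**Theorem 3.1** *Let $\mathcal M$ have Weyl regularity $R$, and let $\Phi$ be a random projection with*

$$M\ge C\,\frac{K\big(K\log(R/\epsilon)+\log(1/\rho)\big)}{\epsilon^2}.\tag{4}$$

*Then with probability at least $1-\rho$,*

$$(1-\epsilon)\lambda_k\le\lambda_k^\Phi\le(1+\epsilon)\lambda_k\qquad\text{for every }k.\tag{5}$$

One factor of $K$ in (4) comes from the Jacobian $J$. It disappears if $\Phi\mathcal M$ carries the image of $\mu$ in place of its own volume measure.

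**Corollary 3.1** *Replace $(A,J)$ by $(W^{-1},1)$ in (2). The resulting eigenvalues satisfy (5) with probability at least $1-\rho$ once $M\ge C\epsilon^{-2}(K\log(R/\epsilon)+\log(1/\rho))$.*

*Proofs:* See Section 3.2.

The next result involves no regularity parameter.

**Theorem 3.2** *For every $\mathcal M$, every $s>0$, every $p>K/2$ and every $M\ge CKp$,*

$$\Big(\mathbb E\,\|G_s^\Phi-G_s\|_{S_p}^p\Big)^{1/p}\le C\sqrt{\frac{Kp}{M}}\;\|G_s\|_{S_p}.$$

It yields a Johnson–Lindenstrauss lemma in which eigenvalues are counted in place of points.

**Corollary 3.2** *Let $\Lambda,d>0$, and suppose that $\mathcal M$ has at most $t^d$ eigenvalues in $[0,t\Lambda]$ for every $t\ge2$. Let $M\ge C\epsilon^{-2}K(d+\log(1/\rho))$. Then with probability at least $1-\rho$, the following hold whenever $0<\lambda_k\le\Lambda$.*

1. *$|\lambda_k^\Phi/\lambda_k-1|\le\epsilon$.*
2. *If $\lambda_{k+1}\ge(1+\gamma)\lambda_k$ with $0<\gamma\le1$, then the orthogonal projectors onto the top $k+1$ eigenfunctions of $G_s$ and of $G_s^\Phi$ differ in norm by at most $C\epsilon/\gamma$.*

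*Proofs:* See Section 3.3.

With fewer measurements the distortion is larger, but it remains independent of the embedding.

**Theorem 3.3** *Let $\mathcal M$ have Weyl regularity $R$, and let $M\ge2K+1$. With probability at least $1-\rho$,*

$$\Gamma\le CR^6\rho^{-2/(K+1)}e^{9K^2/M}.$$

*Proof:* See Section 3.4.

The lower bounds all hold for round spheres, where $R=3$.

**Theorem 3.4** *Let $M\ge2K+1$. For each statement below there is a submanifold $\mathcal M$ of some $\mathbb R^N$, isometric as a Riemannian manifold to $S^K$, for which it holds.*

1. *With probability at least $1/2$, $\ \Gamma\ge c\,e^{K^2/(400M)}$.*
2. *Provided $K\ge3$ and $M\ge M_0(K)$, with probability at least $1/2$, $\ \Gamma\ge1+cK\sqrt{\log M/M}$.*
3. *With probability at least $1-\epsilon$, the geodesic diameter of $\Phi\mathcal M$ is less than $\epsilon$.*

*Proof:* See Section 3.5.

### 3.2 Proof of Theorem 3.1

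Section 3.2.1 gives a trace inequality for weighted operators. Section 3.2.2 uses it to compare the resolvents for a fixed $\Phi$. Section 3.2.3 shows that a single event makes this comparison effective at every scale $s$.

#### 3.2.1 Weighted operators

**Lemma 3.1** *Let $(u_j)$ and $(v_j)$ be orthonormal sequences of functions, or of sections of Euclidean vector bundles, over $(\mathcal M,\mu)$. Let $q\ge1$ and $T=\sum_j\sigma_j\langle\cdot,v_j\rangle u_j\in S_q$, with $\sigma_j\ge0$. For bounded real functions $a,b$,*

$$\|aTb\|_{S_q}^q\le\Big(\int|a|^{2q}\sum_j\sigma_j^q|u_j|^2d\mu\Big)^{1/2}\Big(\int|b|^{2q}\sum_j\sigma_j^q|v_j|^2d\mu\Big)^{1/2}.$$

*Proof:* We may assume $a,b\ge0$. Write $T=|T^*|^{1/2}U|T|^{1/2}$ with $U$ a partial isometry. Hölder's inequality gives

$$\|aTb\|_{S_q}\le\|a|T^*|^{1/2}\|_{S_{2q}}\,\|b|T|^{1/2}\|_{S_{2q}}.$$

The Araki–Lieb–Thirring inequality [2] states that $\operatorname{tr}(YXY)^q\le\operatorname{tr}(Y^qX^qY^q)$ for positive operators $X,Y$ and $q\ge1$. Hence

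$$\|b|T|^{1/2}\|_{S_{2q}}^{2q}=\operatorname{tr}(b|T|b)^q\le\operatorname{tr}(b^q|T|^qb^q)=\int b^{2q}\sum_j\sigma_j^q|v_j|^2d\mu.$$

The other factor is treated in the same way. $\square$

#### 3.2.2 Comparing resolvents

**Lemma 3.2** *Let $s>0$ and $p>K/2$. There are probability measures $\nu_0,\nu_1$ on $\mathcal M$, depending only on $g$, $s$ and $p$, such that for every $\Phi$ that embeds $\mathcal M$,*

$$\|G_s^\Phi-G_s\|_{S_p}\le2H(1+H)\,\|G_s\|_{S_p},\qquad H:=\max_{i=0,1}\|h\|_{L^{2p}(\nu_i)}.$$

*If $\mathcal M$ has Weyl regularity $R$, then $\nu_i\le R^K\mu$.*

*Proof:* Put $Du=(s^{-1/2}\nabla u,u)$ and $B=A\oplus J$. Then

$$G_s=(D^*D)^{-1},\qquad G_s^\Phi=J^{1/2}(D^*BD)^{-1}J^{1/2}.$$

The operator $T=DG_s$ satisfies $T^*T=G_s$ and $\langle Tf,Du\rangle=\langle f,u\rangle$. Its singular value decomposition is $T=\sum_j\sigma_j\langle\cdot,f_j\rangle u_j$, where

$$\sigma_j=(1+\lambda_j/s)^{-1/2},\qquad u_j=\big((1-\sigma_j^2)^{1/2}e_j,\ \sigma_jf_j\big).$$

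Let $\nu_0$ and $\nu_1$ have densities proportional to $\sum_j\sigma_j^{2p}f_j^2$ and $\sum_j\sigma_j^{2p}|u_j|^2$. The last claim of the lemma then follows from Lemma 2.2(1).

We use the variational argument behind the Voigt–Reuss bounds of homogenization theory [19]. For every $f\in L^2(\mu)$,

$$\langle(D^*BD)^{-1}f,f\rangle=\sup_u\big(2\langle Tf,Du\rangle-\langle BDu,Du\rangle\big).$$

The choice $u=G_sf$ bounds this below by $\langle(2-B)Tf,Tf\rangle$. Allowing an arbitrary section in place of $Du$ bounds it above by $\langle B^{-1}Tf,Tf\rangle$. Since $B\le1+h$ and $B^{-1}\le1+h$, we obtain

$$\pm\big(G_s^\Phi-J^{1/2}G_sJ^{1/2}\big)\le J^{1/2}T^*hTJ^{1/2}.$$

For compact self-adjoint operators, $\pm X\le Y$ implies $\|X\|_{S_p}\le\|Y\|_{S_p}$, as one sees by testing on an eigenbasis of $X$. Lemma 3.1 with $q=2p$ therefore gives

$$\|G_s^\Phi-J^{1/2}G_sJ^{1/2}\|_{S_p}\le\|h^{1/2}TJ^{1/2}\|_{S_{2p}}^2\le H(1+H)\|G_s\|_{S_p}.$$

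It remains to estimate

$$J^{1/2}G_sJ^{1/2}-G_s=(J^{1/2}-1)G_sJ^{1/2}+G_s(J^{1/2}-1).$$

Since $|J^{1/2}-1|\le h/2$, Lemma 3.1 applied to $G_s$ with $q=p$ bounds its norm by $(H+H^2/4)\|G_s\|_{S_p}$. Adding the two estimates completes the proof. $\square$

#### 3.2.3 Synthesis

Set

$$\eta=\frac{\epsilon}{200R},\qquad p=K\log(8R/\eta)+\log(1/\rho).$$

By Fubini's theorem, Markov's inequality and Lemma 2.1(2), with probability at least $1-e^{-2p}\ge1-\rho$ we have

$$\|h\|_{L^{2p}(\mu)}\le C\sqrt{Kp/M}.$$

Assume this from now on. Since $\nu_i\le R^K\mu$ and $R^{K/(2p)}\le e$, condition (4) gives $H\le\epsilon/200$ for every $s$. Thus

$$\|G_s^\Phi-G_s\|_{S_p}\le\frac{\epsilon}{50}\|G_s\|_{S_p}\qquad\text{for all }s>0.\tag{6}$$

Fix $k\ge1$, and take $s=\lambda_k$ and $i=\lfloor\eta^Kk\rfloor$. By (6) and Lemma 2.2(2), the $(i+1)$st singular value of $G_s^\Phi-G_s$ is at most

$$\frac{\epsilon}{50}\Big(\frac{(8R)^Kk}{i+1}\Big)^{1/p}\le\frac{\epsilon}{50}(8R/\eta)^{K/p}\le\frac{\epsilon}{16}.$$

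Weyl's inequalities for the eigenvalues of a sum now give

$$\frac1{1+\lambda_{k+i}/\lambda_k}-\frac{\epsilon}{16}\le\frac1{1+\lambda_k^\Phi/\lambda_k}\le\frac1{1+\lambda_{k-i}/\lambda_k}+\frac{\epsilon}{16}.$$

The function $t\mapsto1/(1+t^2)$ is 1-Lipschitz, so Lemma 2.2(3) places $(1+\lambda_{k\pm i}/\lambda_k)^{-1}$ within $\epsilon/40$ of $1/2$. Hence

$$\Big|\frac1{1+\lambda_k^\Phi/\lambda_k}-\frac12\Big|\le\frac{\epsilon}{8},\tag{7}$$

which implies $|\lambda_k^\Phi/\lambda_k-1|\le\epsilon$. This proves Theorem 3.1.

Lemma 3.2 uses no relation between $A$ and $J$. For the pair $(W^{-1},1)$, the same argument with Lemma 2.1(3) needs only $M\ge C(K+p)/\epsilon^2$. This proves Corollary 3.1. $\square$

### 3.3 Proofs of Theorem 3.2 and Corollary 3.2

The measures in Lemma 3.2 do not depend on $\Phi$, so Fubini's theorem gives $\mathbb EH^{2p}\le2\|h\|_{(2p)}^{2p}$. Theorem 3.2 follows from Lemma 2.1(2) and the Cauchy–Schwarz inequality.

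For the corollary, Weyl's law forces $d\ge K/2$. Take $p=d+1+\log(1/\rho)$. For $s\le\Lambda$, a dyadic decomposition of the spectrum gives

$$\|G_s\|_{S_p}^p\le2^d+\sum_{j\ge1}2^{(j+1)d}2^{-jp}\le2^p.$$

By Theorem 3.2 and Markov's inequality, the operator norm of $G_s^\Phi-G_s$ exceeds $\epsilon/8$ with probability at most $(2e)^{-p}$. Take a union bound over the at most $2^d$ values $s=\lambda_k\in(0,\Lambda]$. This gives (7), and hence the first claim.

In the second claim, the relevant gap in the spectrum of $G_{\lambda_k}$ is at least $\frac12-\frac1{2+\gamma}\ge\gamma/6$. The Davis–Kahan theorem bounds the difference of the projectors by a constant times the ratio of the perturbation to this gap. $\square$

### 3.4 Proof of Theorem 3.3

We discard a few singular vectors of a weighted operator, in the manner of Cwikel's estimate [10]. Let

$$q=K+1,\qquad\mathfrak m=\|m\|_{L^q(\mu)},\qquad\Theta=80R^3\mathfrak m.$$

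Fix $k\ge1$ and put $i=\lfloor k(10R)^{-K}/2\rfloor$. Then $k/(i+1)\le2(10R)^K$. Lemma 2.2(3) with $\eta=1/(10R)$ gives $\lambda_{k+2i}\le4\lambda_k$ and $\lambda_{k-i}\ge\lambda_k/4$.

*Upper bound.* Let $P$ be the projector onto $E=\operatorname{span}(f_0,\dots,f_{k+2i})$. By Lemma 3.1 and (3),

$$\|PmP\|_{S_q}^q=\|m^{1/2}Pm^{1/2}\|_{S_q}^q\le3kR^K\mathfrak m^q.$$

So $PmP$ has at most $i$ eigenvalues above $\Theta$. The same holds for the projector onto $\nabla E$. Thus $E$ has a subspace of dimension $k+1$ on which

$$\int mu^2\le\Theta\int u^2,\qquad\int m|\nabla u|^2\le\Theta\int|\nabla u|^2.$$

On this subspace, the Cauchy–Schwarz inequality gives $\int Ju^2\ge\int m^{-1}u^2\ge\Theta^{-1}\int u^2$. Hence $\lambda_k^\Phi\le\Theta^2\lambda_{k+2i}\le4\Theta^2\lambda_k$.

*Lower bound.* Let $s=\lambda_{k-i}$ and $S=\sum_{j\ge k-i}(s/\lambda_j)^{1/2}\langle\cdot,e_j\rangle f_j$. Lemma 3.1 and Lemma 2.2(1,2) give

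$$\|m^{1/2}Sm^{1/2}\|_{S_q}^q\le(8R^2)^Kk\,\mathfrak m^q.$$

So this operator has at most $i$ singular values above $\Theta$. Require $u$ to be orthogonal to $f_0,\dots,f_{k-i-1}$, and $m^{-1/2}\nabla u$ to be orthogonal to the top $i$ right singular vectors. These are $k$ linear conditions. They imply $S\nabla u=\sqrt s\,u$ and

$$s\int Ju^2\le s\int mu^2\le\Theta^2\int m^{-1}|\nabla u|^2\le\Theta^2\int\langle A\nabla u,\nabla u\rangle.$$

Hence $\lambda_k^\Phi\ge\lambda_k/(4\Theta^2)$.

We have shown that $\Gamma\le4\Theta^2$. By Lemma 2.1(1) and Markov's inequality, $\mathfrak m\le C\rho^{-1/q}e^{3Kq/M}$ with probability at least $1-\rho$. The theorem follows because $6Kq\le9K^2$. $\square$

### 3.5 Proof of Theorem 3.4

It suffices to treat Gaussian $\Phi$ and to obtain slightly stronger bounds. To see this, pad the embedding with zero coordinates. As $N\to\infty$, any fixed set of columns in the orthonormal model converges in law to Gaussian columns. Moreover, a strict lower bound on $\Gamma$ and a strict upper bound on the diameter are open conditions on the matrices that embed $\mathcal M$.

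#### 3.5.1 Hiding a change of metric

We fold many regions of the sphere into mutually orthogonal subspaces. A random projection is then likely to act on one of them as though its metric had been rescaled. Write $\mathcal R_{g'}$ for the Rayleigh quotient of a metric $g'$, and let $\bar h=\mathbb Eh$.

**Lemma 3.3** *Let $\chi_1,\dots,\chi_n$ be smooth functions on $S^K$ with disjoint supports and $|\chi_i|<1$. Let $|b|<1$, let $\delta>0$ be sufficiently small, and put*

$$g_i=(1+b\chi_i^2)\,g+b\delta^2\,d\chi_i\otimes d\chi_i.$$

*There are a smooth isometric embedding of $S^K$ in some $\mathbb R^N$ and probability laws $Q_1,\dots,Q_n$ for $\Phi$ with the following properties.*

1. *For every event $\mathcal E$ and nonempty $I\subset\{1,\dots,n\}$, the Gaussian law $\mathbb P$ satisfies*
$$\mathbb P(\mathcal E)\ge\min_{i\in I}Q_i(\mathcal E)-\big((1-b^2)^{-M(K+1)}/\#I\big)^{1/2}.$$
2. *Under $Q_i$, the expected length of the image of a fixed curve is at most its $g_i$-length.*
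3. *For a fixed nonzero Lipschitz function $u$ and $t>0$, we have $\mathcal R_\Phi(u)\le(1+t\bar h)^2\mathcal R_{g_i}(u)$ with $Q_i$-probability at least $1-2/t$.*

*Proof:* See Appendix C.

We always choose $\delta$ last, so that $g_i$ is as close as we wish to $(1+b\chi_i^2)g$. We also use the bound $(1-b^2)^{-M(K+1)}\le e^{2b^2MK}$, valid for $|b|\le1/2$.

#### 3.5.2 Few measurements

Let $b=K/(40M)$ and $r=10^{-3}e^{-2b^2M}$. A geodesic ball of radius $t$ has $\mu$-measure at most $t^K$, so there are at least $(5r)^{-K}$ points $x_i$ at mutual distance at least $5r$. From them form $4^{K+1}$ disjoint groups, each of size at least $400e^{2b^2MK}$.

Choose $\chi_i$ supported in $B(x_i,r(1+1/K))$, with $\chi_i^2=1/2$ on $B(x_i,r)$. Let $u_i$ equal one on the former ball and decrease linearly to zero at radius $r(1+2/K)$. The support of $u_i$ has measure at most $(1+2/K)^K\le e^2$ times that of $B(x_i,r)$. Its Rayleigh quotient for $(1+b\chi_i^2)g$ is therefore at most

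$$e^2(K/r)^2(1+b/2)^{-K/2}\le CK^2e^{4b^2M-bK/5}=CK^2e^{-K^2/(400M)}.$$

Apply Lemma 3.3(3) with $t=40$, noting that $\bar h\le C$, and then apply Lemma 3.3(1). With probability at least $0.9$, a given group contains an index with

$$\mathcal R_\Phi(u_i)\le CK^2e^{-K^2/(400M)}.$$

By Markov's inequality, at least half of the groups do so with probability at least $0.8$. The $u_i$ have disjoint supports, so $\lambda_k^\Phi$ then obeys the same bound for $k=4^K$. But (3) gives $\lambda_k\ge\omega^2\ge K^2/e^2$. This proves statement 1.

#### 3.5.3 Many measurements

Fix $K\ge3$ and let $M\to\infty$. Put

$$l=\lfloor M^{1/8}\rfloor,\quad\Lambda=l(l+K-1),\quad b=\tfrac1{20}\sqrt{\log M/M},\quad\gamma=bK/16.$$

A largest odd-dimensional great subsphere of $S^K$ has a Hopf fibration whose base has dimension $2\lfloor(K-1)/2\rfloor\ge K/2$. It therefore contains $n\ge c_Kl^{K/8}\ge M^{K/70}$ great circles at mutual distance more than $2l^{-1/4}$. In particular, $e^{2b^2MK}=M^{K/200}=o(n)$.

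Let $(r,\theta)$ be polar coordinates of the orthogonal projection onto the plane of the $i$th circle. Let $u_i$ be the spherical harmonic $r^l\cos l\theta$, normalized in $L^2(\mu)$. Set

$$\chi_i=2^{-1/2}\psi(r)\cos l\theta,$$

where the cutoff $0\le\psi\le1$ equals one within distance $l^{-1/4}/2$ of the circle and vanishes beyond distance $l^{-1/4}$.

For the probability measures proportional to $r^{2l}\mu$ and $r^{2l-2}\mu$, the angle $\theta$ is uniform and independent of $r$, and $1-r^2$ has mean $O_K(1/l)$. So $\psi=1$ on a set of mass $1-o(1)$. Since

$$|\nabla(r^l\cos l\theta)|^2=l^2r^{2l-2}(1-r^2\cos^2l\theta),$$

the averages of $\chi_i^2$ with weights $u_i^2$ and $|\nabla u_i|^2$ tend to $3/8$ and $1/8$, respectively. A conformal factor enters the denominator of the Rayleigh quotient to the power $K/2$, and the numerator to the power $K/2-1$. Hence

$$\mathcal R_{g_i}(u_i)=\Lambda\big(1-b(K+1)/8+o(b)\big).$$

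Apply Lemma 3.3 with $t=(\log M)^{1/4}$, so that $t\bar h=o(b)$. With probability $1-o(1)$,

$$\mathcal R_\Phi(u_i)\le(1-2\gamma)\Lambda\quad\text{for some }i.\tag{8}$$

To deduce an eigenvalue bound, we must control the interaction with lower harmonics. Every $u\in\mathcal P_l$ satisfies $\|u\|_\infty^2\le D_l\|u\|_2^2$ and $\|\nabla u\|_\infty^2\le D_l\|\nabla u\|_2^2$. By Lemma 2.1(2), with probability $1-o(1)$,

$$D_l^{1/K}\|h\|_{L^K(\mu)}\le\zeta:=M^{-1/3}.$$

Hölder's inequality then gives $\int hu^2\le\zeta\int u^2$ and $\int h|\nabla u|^2\le\zeta\int|\nabla u|^2$ on $\mathcal P_l$. Consider the form

$$\mathcal Q(u,v)=\Lambda^{-1}\int\langle A\nabla u,\nabla v\rangle-(1-\gamma)\int Juv.$$

A unit vector $v\in\mathcal P_{l-1}$ has $\int|\nabla v|^2\le(1-1/l)\Lambda$. For such $v$ and the index $i$ in (8), we obtain

$$\mathcal Q(v,v)\le-\frac1l+\gamma+2\zeta\le-\frac1{2l},\qquad\mathcal Q(u_i,u_i)\le-\frac\gamma2,\qquad|\mathcal Q(u_i,v)|\le2\zeta.$$

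Since $\zeta^2l\le M^{-13/24}=o(\gamma)$, the form $\mathcal Q$ is negative definite on $\mathcal P_{l-1}\oplus\mathbb Ru_i$. For $k=D_{l-1}$ this gives $\lambda_k^\Phi\le(1-\gamma)\Lambda=(1-\gamma)\lambda_k$, proving statement 2.

#### 3.5.4 Collapse of geodesic distances

Let $d$ be the geodesic distance on $S^K$, and let $d_\Phi(x,y)$ be the geodesic distance between the images of $x$ and $y$. Minkowski's inequality along a shortest path gives $\|d_\Phi(x,y)\|_{(2K)}\le C_Kd(x,y)$ for every isometric embedding. Chaining over $2^{-j}$-nets, which have at most $C_K2^{jK}$ points, gives

$$\mathbb E\sup_{d(x,y)\le t}d_\Phi(x,y)\le C_K\sum_{j:\,2^{-j}\le2t}2^{-j}(2^{jK})^{1/(2K)}\le C_K\sqrt t.$$

Fix $t$ so that the right side is at most $\epsilon^2/16$.

Choose a smooth simple arc that passes within $t/2$ of every point, and let $L$ be its length. For any $n$, a tubular neighborhood of this arc contains $n$ disjoint arcs of length at most $2L$, each passing within $t$ of every point.

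Choose $\beta\in(0,1)$ with $2L\sqrt{2\beta}\le\epsilon^2/16$. Take $b=-(1-\beta)$, and let $\chi_i^2=1-\beta$ near the $i$th arc, so that $g_i\le2\beta g$ there. Take $n$ so large that the error term in Lemma 3.3(1) is at most $\epsilon/4$.

Lemma 3.3(1,2) and Markov's inequality show that two things hold together with probability at least $1-3\epsilon/4$. Some arc has an image of length at most $\epsilon/4$, and every point of $\Phi\mathcal M$ is within geodesic distance $\epsilon/4$ of that image. The diameter is then at most $3\epsilon/4$. This completes the proof of Theorem 3.4. $\square$

### 3.6 Remarks

1. Theorems 3.1 and 3.4(3) can hold for the same manifold and the same projection. The image then has tiny geodesic diameter, while every eigenvalue is close to that of the unit sphere.

2. By Theorems 3.3 and 3.4(1), order $K^2$ measurements are necessary and sufficient for bounded spectral distortion on all copies of $S^K$. By Theorem 3.4(2), the order of (4) is optimal for spheres with $K\ge3$ when $\rho<1/2$ is fixed and $\epsilon$ is small in terms of $K$. We do not determine the exact order at intermediate $\epsilon$, the need for the logarithm when $K=2$, or the optimal dependence on $R$.

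3. The proofs use negative moments of $W$. We make no claim for matrices with discrete entries, which can annihilate a tangent vector with positive probability.

## 4 Stylized Applications

### 4.1 Translations of a sharp pulse

The translates of a periodic band-limited pulse have Fourier coefficients

$$x_\theta=\big(e^{2\pi\mathrm i\langle\xi,\theta\rangle}\big)_{\xi\in\{-n,\dots,n\}^K},\qquad\theta\in\mathbb R^K/\mathbb Z^K.$$

They form a square flat torus that lies on a sphere, and the side length of the torus is at least $n$ times the radius of the sphere. Thus $V/\tau^K\ge n^K$, and the bound (1) diverges as the pulse sharpens. The intrinsic metric changes only by scaling, so $R$ does not depend on $n$. By Theorem 3.1, one number of measurements preserves the spectrum at every bandwidth.

### 4.2 Manifold learning

Theorem 3.4(3) shows that the geodesic distances sought by ISOMAP can be destroyed by a projection that preserves the eigenvalues and eigenspaces sought by spectral methods.

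The results also distinguish two normalizations of diffusion maps [9]. Suppose the data are uniform on $\mathcal M$ before projection. With parameter $\alpha=1$, the limiting operator is the Laplace–Beltrami operator of $\Phi\mathcal M$, which needs order $K^2$ measurements in the worst case. With $\alpha=1/2$, it is the operator of Corollary 3.1, for which a number linear in $K$ suffices.

These statements concern the limiting operators. The number of samples needed to approximate them may still depend on the condition number.

## A Proof of Lemma 2.1

*Gaussian model.* Let $X_n$ be an $n\times K$ standard Gaussian matrix with $n\ge K$, and put $W_n=X_n^TX_n/M$. Then $W$ has the law of $W_M$. We use three standard facts.

- The matrix $X_n^TX_n$ has density proportional to $(\det S)^{(n-K-1)/2}e^{-\operatorname{tr}S/2}$. Its determinant is a product of independent chi-square variables with $n-K+1,\dots,n$ degrees of freedom [21].
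- With probability at least $1-2e^{-t^2/2}$, all singular values of $X_n$ lie within $\sqrt K+t$ of $\sqrt n$ [11].
- With $a=n-K+1$, we have $\mathbb P\{\sigma_{\min}(X_n)^{-1}>t\}\le(e\sqrt n/(at))^a$. See [7] and [15, Proposition A.3].

Integrating the last bound gives

$$\mathbb E\|W_n^{-1}\|^{r/2}\le(r+1)(2e)^r\qquad(n\ge M,\ 1\le r\le n-K).\tag{9}$$

Let $\phi_n$ be the cumulant generating function of the centered logarithm of a chi variable with $n$ degrees of freedom. For $n+t\ge1$,

$$\phi_n''(t)=\sum_{j\ge0}(n+t+2j)^{-2}\le\frac{3}{2(n+t)}.$$

Since $n+ut\ge n(1-u)$ for $0\le u\le1$, Taylor's formula gives

$$\phi_n(t)=t^2\int_0^1(1-u)\phi_n''(ut)\,du\le\frac{3t^2}{2n}.$$

Summing over $M-K<n\le M$ yields

$$\mathbb EJ^t\le e^{3Kt^2/M}\qquad(t\ge K-M).\tag{10}$$

For integers $t\ge K-M$ and functions $\varphi\ge0$, the form of the density shows that $\mathbb E[J^t\varphi(W)]=\mathbb EJ^t\cdot\mathbb E\varphi(W_{M+t})$. For $q\le K+1\le M-K$, it follows that

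$$\mathbb Em^q\le\mathbb EJ^q\,\big(1+\mathbb E\|W_{M+q}^{-1}\|^q\big)+\mathbb EJ^{-q}\,\big(1+\mathbb E\|W_{M-q}\|^q\big)\le C^qe^{3Kq^2/M}.$$

Here we used (9) with $r=2q$, the second fact, and (10). This proves statement 1.

The second fact also bounds the $r$th moment norm of $\|W-I\|$ by $C\sqrt{(K+r)/M}$ when $M\ge K+r$. Since $\tilde h\le\|W-I\|(1+\|W^{-1}\|)$, statement 3 follows from (9) and the Cauchy–Schwarz inequality.

Now let $M\ge CKr$, and put $m_J=e^{|\log J|}$. Taking $t=\pm r$ and $t=\pm\sqrt{rM/K}$ in (10) gives

$$\|m_J\|_{(r)}\le C,\qquad\|\log J\|_{(r)}\le C\sqrt{Kr/M}.$$

Because $m\le m_J(1+\tilde h)$, we have $h\le m_J(|\log J|+\tilde h)$. Applying the preceding estimates with $2r$ in place of $r$ proves statement 2.

*Orthonormal model.* Write $X_N=\sqrt N\,UL$, where $L=(X_N^TX_N/N)^{1/2}$ and $U$ is a uniform orthonormal frame independent of $L$. Let $U_M$ consist of the first $M$ rows of $U$. Then $W=(N/M)U_M^TU_M$ has the required law.

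The matrices $W'=LWL$ and $W''=L^2$ follow the Gaussian models with $M$ and $N$ measurements. The normalized Jacobians satisfy $J=J'/J''$, so

$$m\le m'm'',\qquad1+\tilde h\le(1+\tilde h')(1+\tilde h'').$$

Statements 2 and 3 follow by the Cauchy–Schwarz inequality. For statement 1, the independence of $m$ and $m''$ and Jensen's inequality give

$$\mathbb E(m')^q\ge\mathbb Em^q\cdot\mathbb E(m'')^{-q}\ge\mathbb Em^q\cdot(\mathbb Em'')^{-q}\ge C^{-q}\,\mathbb Em^q.\qquad\square$$

## B Proof of Lemma 2.2

Statement 1 follows from (3) by summation by parts. For the others, rescale so that $\omega=1$.

Let $L=k^{1/K}+R$, so that $\sqrt s\le L\le2Rk^{1/K}$, and let $j_0=(2L)^K$. For $j\ge j_0$ we have $\sqrt{\lambda_j}\ge j^{1/K}/2$, and hence $\sqrt{s/\lambda_j}\le(j_0/j)^{1/K}$. The sum in statement 2 is therefore at most

$$1+\int_0^\infty\min\{1,j_0/t\}^{1+1/K}dt\le(K+2)j_0\le(4L)^K\le(8R)^Kk.$$

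Statement 3 is trivial if $i=0$. Otherwise $k^{1/K}\ge1/\eta\ge2R$, so $\sqrt{\lambda_k}\ge k^{1/K}/2$. Then

$$\big|\sqrt{\lambda_{k\pm i}}-\sqrt{\lambda_k}\big|\le i^{1/K}+2R\le(1+2R)\eta k^{1/K}\le5R\eta\sqrt{\lambda_k}.\qquad\square$$

## C Proof of Lemma 3.3

View $S^K$ in $\mathbb R^{K+1}$, put $a=\delta/\sqrt{K+1}$, and define

$$\iota(x)=a\big(\cos(x_j/a),\ \sin(x_j/a)\big)_{j=1}^{K+1}\in\mathbb R^{2K+2}.$$

This is an isometric immersion with constant norm $\delta$. The map $F_i=\chi_i\iota$ therefore induces the tensor $t_i=\chi_i^2g+\delta^2d\chi_i\otimes d\chi_i$.

For small $\delta$, the tensor $g-\sum_it_i$ is positive definite. By Nash's theorem [22], every smooth metric on a compact manifold is induced by a smooth embedding in Euclidean space. Let $F_0$ be such an embedding for this metric. Then $F=(F_0,F_1,\dots,F_n)$ is an isometric embedding of $S^K$.

Define $Q_i$ by multiplying by $1+b$ the variance of the $M(2K+2)$ entries of $\Phi$ that act on $F_i$. We compare these laws with $\mathbb P$ by the second moment method from hypothesis testing [18]. Under $\mathbb P$, the likelihood ratios $dQ_i/d\mathbb P$ are independent, with mean one and second moment $(1-b^2)^{-M(K+1)}$. Their average over $I$ thus has variance at most $(1-b^2)^{-M(K+1)}/\#I$. The Cauchy–Schwarz inequality gives statement 1.

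Under $Q_i$, the rows of $d(\Phi F)$ at any point are independent centered Gaussian covectors with covariance $(g+bt_i)/M=g_i/M$. Statement 2 follows from Jensen's inequality.

It also follows that the local distortion $m_i$, defined relative to $g_i$, has the same law at each point as $m$ has under $\mathbb P$. By (2), written relative to $g_i$, and Jensen's inequality,

$$\mathcal R_\Phi(u)\le Y_1Y_2\,\mathcal R_{g_i}(u).$$

Here $Y_1$ and $Y_2$ are the averages of $m_i$ with respect to $|du|_{g_i}^2\,d\mathrm{vol}_{g_i}$ and $u^2\,d\mathrm{vol}_{g_i}$. (Constant $u$ is trivial.) Each $Y_j-1$ is nonnegative with mean $\bar h$, so Markov's inequality gives statement 3. $\square$
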